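# The Price of Group-By: Tight Bounds on Equality Tests for Per-Key Streaming Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A per-key quantile sketch estimates ranks for every key that makes up at least a θ fraction of a stream of key-value pairs, with error ε and failure probability δ. The recent KLL-Polymer sketch does this in nearly optimal space without ordering the keys, by grouping equal keys before each compaction. We determine how many key comparisons a sketch needs when equality is the only available operation on keys, so that they can be neither sorted nor hashed.

Let $m=1/(\theta\varepsilon)$, $\lambda=\ln(1/\delta)$ and $S^*=\lambda/(\theta\varepsilon^2)$, where $\theta\le 1/2$ and ε, δ are below a small constant. A random sample of size $O(S^*)$ needs no tests before the query. We prove that every sketch whose space $S\ge m$ is a sufficiently small constant fraction of both $S^*$ and the stream length $N$ needs $\Omega(\min\{mN,m^2\lambda\})$ expected tests. For known $N$, a new sketch, KLL-Poll, matches this bound in $O(m\log\lambda)$ space. We also find the optimal total for unknown $N$. Between the space of KLL-Poll and a constant fraction of $S^*$, the optimal worst-case number of tests per insertion is $\Theta(\min\{m,m^2\lambda/S\})$. If $S$ is also at least a large constant times $m\log^2\lambda$, the optimal number per merge is the square of this.

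**Additional Key Words and Phrases:** Quantiles, Sketches, Equality tests, Lower bounds

## 1 Introduction

Many data streams interleave measurements from different sources. Each item is a pair $(k,v)$, and one wants the distribution of the values of each frequent key $k$. This is the **per-key quantile estimation** problem.

Three comparison-based solutions mark the progress on it. A uniform sample uses $O(S^*)$ space. SQUAD [2] combines a smaller sample with a table of keys and uses $O(\theta^{-1}\varepsilon^{-1.5}\lambda)$ space. **KLL-Polymer**, due to Guo, Wang, Fan, Yang and Wang [1], adds a group-by step to the KLL sketch [3] and uses $O(m\log^2\lambda)$ space.

Guo et al. stress that their keys are categorical. If keys could be ordered, one ordinary KLL sketch would solve the problem [1, Section 4.3]. Their algorithm only needs to know which keys are equal, and their implementation finds this out by hashing. Some categorical keys cannot be hashed either. Deciding whether two records describe the same entity, for example, may require a call to a classifier or a person [4]. The number of such calls is then the dominant cost. *How much of the group-by work can be avoided, and how much does extra space help?*

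In this paper, we answer both questions up to constant factors. There are absolute constants $c,C>0$ such that Table 1 holds whenever
$$\theta\le\tfrac12,\qquad \varepsilon,\delta\le\tfrac1{2000},\qquad Cm\log\lambda\le S\le cS^*.$$

| Cost | Optimal number of tests | Further condition |
|---|---|---|
| Expected total, $N$ known | $\Theta(\min\{mN,\ m^2\lambda\})$ | $S\le cN$ |
| Expected total, $N$ unknown | $\Theta\big(m^2\lambda\log(1+\frac{N}{S+m\lambda})\big)$ | $S\le cN$ |
| Worst insertion, over all $N$ | $\Theta(\min\{m,\ m^2\lambda/S\})$ | none |
| Worst merge, over all $N$ | $\Theta(\min\{m,\ m^2\lambda/S\}^2)$ | $S\ge Cm\log^2\lambda$ |

*Table 1. Equality tests for a sketch with space $S$ (Theorems 4, 6 and 7).*

The first row does not depend on $S$. Saving a large constant factor over plain sampling therefore costs as many tests, up to constants, as shrinking the sketch all the way. The third row ends in a cliff: an insertion needs $\Omega(1/\theta)$ tests at space $cS^*$, and none at space $CS^*$.

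These bounds count key tests only, and not other computation. The lower bounds do not apply to keys that can be hashed or ordered.

Section 2 gives the model and earlier work. Section 3 presents and analyzes KLL-Poll. Section 4 proves the lower bounds, treats mergeability, and compares the results with existing sketches. Section 5 concludes.

## 2 Problem Definition and Related Work

### 2.1 Problem Definition

Throughout, $\theta\le1/2$ and $\varepsilon,\delta\le1/2000$. Table 2 lists the main symbols.

| Notation | Meaning |
|---|---|
| $N$ | Number of items |
| $f_k$ | Number of items with key $k$ |
| $\mathrm{rank}(k,v)$ | Number of items with key $k$ and value at most $v$ |
| $m,\ \lambda,\ S^*$ | $1/(\theta\varepsilon)$, $\ \ln(1/\delta)$, $\ \lambda/(\theta\varepsilon^2)$ |
| $S$ | Space of the sketch |

*Table 2. Symbols.*

**Definition 1** ([1]). *A sketch is **correct** on a stream if, for each fixed query $(k,v)$ with $f_k\ge\theta N$, it estimates $\mathrm{rank}(k,v)$ within $\varepsilon f_k$ with probability at least $1-\delta$. The stream is fixed before the random choices are made.*

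**Definition 2.** *A **categorical sketch** may hold, copy and discard keys. It may **test** two held, arriving or queried keys for equality. The rest of its state depends on the keys only through the outcomes of these tests. Tests made while answering a query are not counted.*

In the lower bounds, $S$ limits only the number of keys held between operations. All other memory is free, and values may be read in full. In the upper bounds, $S$ counts all words, where a word holds a key, a value or a counter. Our sketches compare two values only when they belong to the same key.

**Definition 3.** *A sketch is **anytime** if it is correct for every stream length without being told that length. It is **mergeable** if it is correct whenever one-item summaries are combined along a fixed binary tree of merges.*

### 2.2 Related Work

Earlier work on per-key quantiles [1, 2] bounds the space and implements key lookups by hashing. We know of no earlier lower bound on the number of tests for this problem.

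Equality tests have been studied for exact problems. Davidson et al. [4] show that grouping $n$ items into $K$ classes takes $\Theta(nK)$ tests, and Jayapaul et al. [5] study sorting and selection with equality tests. Sarmasarkar et al. [6] identify heavy hitters from independent samples using a pairwise oracle. A sketch may leave most of its items ungrouped, and it may postpone grouping the items that it holds. Our lower bound has to handle both freedoms.

KLL-Poll uses a sampled Misra–Gries table [7], inverse-probability weights, and the lexicographic reduction of [1, Section 4.3]. Its polling rule is modeled on the implicit normalization of Audibert and Bubeck [8] and the barrier method of Batson, Spielman and Srivastava [9]. Borsos, Krause and Levy [10] also tune sampling probabilities online to reduce variance. The construction in Section 4.2 takes from SQUAD the idea of using a sample to cover what a key table misses.

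### 2.3 Results Used

Besides the Chernoff and Bernstein inequalities, we use the following.

**Fact A** ([3, Theorem 5]). There is a comparison-based streaming sketch of size $O(\eta^{-1}\log\log(1/\beta))$ that estimates any fixed rank among $n$ ordered items within $\eta n$, with probability at least $1-\beta$. It need not know $n$.

**Fact B** ([11]). Merge two tables of at most $\kappa$ counters as follows. Add the counters of equal keys, subtract the $(\kappa+1)$-st largest counter from all counters if it exists, and delete the nonpositive ones. After any merge tree on $N$ items, the counter of $k$ is at least $f_k-N/(\kappa+1)$. An absent key has counter zero.

**Fact C** ([12, Proposition 7.3.2]). Let $r$ be even, let $X\sim\mathrm{Bin}(r,1/2)$, and let $a\in[0,r/8]$ be an integer. Then $\mathbb P(X\ge r/2+a)\ge\frac1{15}e^{-16a^2/r}$. By symmetry, the same lower bound holds for $\mathbb P(|X-y|\ge a)$ for every real $y$.

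## 3 KLL-Poll Algorithm

KLL-Poll keeps $O(m)$ *registered* keys and tests each arriving item against a random subset of them. The difficulty is to divide a small budget of tests among these keys, whatever the arrival order, so that every estimate has small variance.

### 3.1 Data Structure and Operation

**Data Structure.** Let $M$ and $\Lambda$ be the least powers of two with $M\ge132m$ and $\Lambda\ge\ln(10/\delta)$. The sketch has $4M$ slots for registered keys and a candidate table with $M$ counters.

Each registration receives a new integer *label*. One KLL sketch, with $\eta=1/M$ and $\beta=e^{-\Lambda}$, summarizes pairs (label, value) in lexicographic order. To *emit* an item with weight $w$ is to insert $w$ copies of its pair into this sketch. Emitting requires no key tests. Each slot records the total weight emitted under its label.

**Epochs.** The stream is processed in epochs whose lengths are powers of two.

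- If $N$ is known and $N\le M$, store the whole stream. For larger known $N$, use a single epoch of length $\ell\in[N,2N)$.
- If $N$ is unknown, let $\ell_0$ be the largest power of two with $\ell_0\le S/4$. Store the first $\ell_0$ items as they are. Then use epochs of lengths $\ell_0,2\ell_0,4\ell_0,\dots$.

For large enough $C$, the assumption $S\ge Cm\log\lambda$ ensures that $\ell_0\ge M$. In an epoch of length $\ell$, put
$$G=\ell/M,\qquad q=\min\{G,\Lambda\},\qquad b=G/q,\qquad \rho=32M\Lambda/G.$$
At the start of the epoch, empty the candidate table. Also unregister every key whose label has total weight below $G$. That label is never used again.

**Registration.** Cut the epoch into $Mq$ blocks of $b$ items, and sample one uniform item from each block. Test its key against all registered keys and candidates. These at most $5M$ tests are spread evenly over the next block, and the sample from the last block is ignored.

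If the sampled key is unregistered, apply the Misra–Gries update:

1. If it has a counter, increase that counter by one.
2. Otherwise, if a counter is free, give it that counter with value one.
3. Otherwise, decrease all counters by one and free those that reach zero.

A candidate whose counter reaches $q$ leaves the table and is registered in an empty slot.

**Key Operation: Polling.** Every slot $j$, occupied or not, has a number $V_j$ that is reset to zero at the start of the epoch. Let $u>\max_jV_j$ be the unique solution of
$$\sum_{j=1}^{4M}\frac1{x_j}=\rho,\qquad\text{where } x_j=\sqrt{\frac{u-V_j}{4\Lambda}}.\tag{1}$$
Set $w_j=\lceil x_j\rceil$.

When an item arrives, select each slot $j$ with probability $1/w_j$. To do so, lay half-open intervals of lengths $1/w_j$ end to end, draw $\xi$ uniformly from $[0,1)$, and select the intervals that meet $\xi+\mathbb Z$. This selects at most $\lceil\rho\rceil$ slots, and at most $\rho$ in expectation.

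Test the item against the keys in the selected slots. If it matches slot $j$, emit it with weight $w_j$, add $w_j(w_j-1)$ to $V_j$, and solve (1) again. Once the weight $W$ emitted in the epoch exceeds $2\ell$, stop polling until the next epoch.

**Explanation: Why a Common Barrier?** An item kept with probability $1/w$ and weight $w$ contributes variance $w-1$. Thus $V_j$ is an unbiased estimate of the variance that slot $j$ has incurred. As $V_j$ approaches $u$, the slot is polled more often and its variance grows more slowly. The barrier $u$ rises only as far as the test budget requires.

**Query.** Given $(k,v)$, count the matching items among those stored as they are. If $k$ is registered with label $i$, add the KLL estimate of the rank of $(i,v)$ minus that of $(i,-\infty)$.

### 3.2 A Running Example

To illustrate (1), take three slots, $\Lambda=1$ and $\rho=1/2$. Initially $u=144$ and the weights are $(6,6,6)$. A match in slot 1 sets $V_1=30$, which gives $u\approx155.1$ and weights $(6,7,7)$. After two more matches there, $V_1=90$, $u\approx184.6$, and the weights are $(5,7,7)$. Tests have moved toward the active key, while the barrier has risen by less than half of $V_1$.

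### 3.3 Error and Test Complexity

We first show that the barrier stays low.

**Lemma 1.** *Throughout an epoch, every $V_j$ is at most $G^2/\Lambda$. Every weight used for polling is either $1$ or at most $G/\Lambda$. In particular, $W\le3\ell$.*

*Proof.* Define
$$\Psi=\min_{y\ge\max_jV_j}\Big(\rho y-4\sqrt\Lambda\sum_j\sqrt{y-V_j}\Big).$$
The expression is convex in $y$, and by (1) its derivative vanishes at $u$. So the minimum is attained at $u$. Initially $\Psi\le0$, as the choice $y=0$ shows.

Consider a match in slot $j$, and write $\Delta=w_j(w_j-1)$. If $w_j=1$, then $\Psi$ does not change. Otherwise $x_j>1$, so $w_j\le2x_j$ and $w_j-1\le x_j$. Hence $\Delta\le2x_j^2\le u-V_j$. The old $u$ therefore remains feasible, and $\Psi$ increases by at most
$$4\sqrt\Lambda\Big(\sqrt{u-V_j}-\sqrt{u-V_j-\Delta}\Big)\le\frac{4\sqrt\Lambda\,\Delta}{\sqrt{u-V_j}}=\frac{2\Delta}{x_j}\le2w_j.$$
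Thus $\Psi\le2W$.

While polling is active we have $W\le2MG$, and so
$$\rho u\le4MG+16M\sqrt{\Lambda u}.$$
With $\zeta=\sqrt{\Lambda u}/G$, this reads $32\zeta^2\le4+16\zeta$, which forces $\zeta<1$. Hence $u\le G^2/\Lambda$ at every poll.

After a match, $V_j$ is at most the old $u$. Also $x_j\le G/(2\Lambda)$, which gives the bound on the weights. Finally, the last emitted weight is at most $\ell$, so $W\le3\ell$. □

The slots never run out. At most $3\ell$ weight is emitted before an epoch of length $\ell$, so at most $3M$ keys stay registered at its start. Each new registration uses up $q$ of the at most $Mq$ samples, so there are at most $M$ new ones.

The next two lemmas hold for any fixed prefix of an epoch, conditioned on any state at its start.

**Lemma 2.** *Fix a key $k$ and $s\ge1$. With probability at least $1-e^{-s\Lambda}$, at most $10sG$ items of $k$ arrive while $k$ is unregistered.*

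*Proof.* Each round of decrements discards $M+1$ samples, so there are fewer than $q$ rounds. Each round discards at most one sample of $k$. Therefore $k$ is registered by the time $2q$ of its samples have been processed.

Consider the first complete block by whose end at least $8sG$ items of $k$ have arrived. If there is none, the claim is immediate. The number of samples of $k$ up to this block is a sum of independent indicators with mean at least $8sq$.

If $q=\Lambda$, the Chernoff bound shows that this number is below $2q$ with probability at most $e^{-s\Lambda}$. If $q<\Lambda$, then $b=1$, every item is sampled, and the probability is zero. Outside this event, $k$ is registered by the end of the next block. By then at most $8sG+2b\le10sG$ of its items have arrived. □

Fix a query $(k,v)$. Call an item *relevant* if it has key $k$ and value at most $v$.

**Lemma 3.** *For every $s\ge1$, with probability at least $1-4e^{-s\Lambda}$, the weight emitted for the relevant items of the epoch is within $13sG$ of their number.*

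*Proof.* Both quantities lie in $[0,3MG]$, so we may assume $s\le M/4$. Let $\alpha=\Lambda/(2G)$. By Lemma 1, every polling weight satisfies $w=1$ or $\alpha w\le1/2$.

Consider an item whose key is registered and which arrives while polling is active. Its emitted weight is $wB$, where $w$ is determined by the past and $B$ is Bernoulli with mean $1/w$.

*Polling rarely stops.* If $w\ge2$, then $\mathbb E e^{\alpha wB}\le1+\alpha+\alpha^2w\le e^{3\alpha/2}$. The final bound also holds for $w=1$, and all other items emit nothing. Hence $\mathbb Ee^{\alpha W}\le e^{3\alpha\ell/2}$, and
$$\mathbb P(W>2\ell)\le e^{-\alpha\ell/2}=e^{-M\Lambda/4}\le e^{-s\Lambda}.$$

*Polling is accurate.* For $\sigma=\pm\alpha$, we claim that, given the past,
$$\mathbb E\exp\big(\sigma(wB-1)-2\alpha^2w(w-1)B\big)\le1.\tag{2}$$
This is an equality for $w=1$. For $w\ge2$ we have $2w(w-1)\ge w^2$. We also have $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Taking $y=\sigma w$ bounds the left side of (2) by
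$$e^{-\sigma}\Big(1-\frac1w+\frac{1+\sigma w}{w}\Big)=e^{-\sigma}(1+\sigma)\le1.$$

Let $D$ be the sum of $wB-1$ over the relevant items that arrive while $k$ is registered and polling is active. The sum of $w(w-1)B$ over these items is at most the final $V_j$ of the slot of $k$, which is at most $G^2/\Lambda$. Iterating (2) gives
$$\mathbb Ee^{\sigma D}\le e^{2\alpha^2G^2/\Lambda}=e^{\Lambda/2}.$$
Therefore $\mathbb P(|D|>3sG)\le2e^{\Lambda/2-3s\Lambda/2}\le2e^{-s\Lambda}$.

If polling does not stop, the error is at most $|D|$ plus the number of items counted in Lemma 2. A union bound completes the proof. □

**Theorem 4.** *For $S\ge Cm\log\lambda$, KLL-Poll uses at most $S$ words. It answers each fixed query within $\theta\varepsilon N$ with probability at least $1-\delta$, and so is correct.*

1. *If $N$ is known, it makes $O(\min\{mN,m^2\lambda\})$ expected tests.*
2. *If $N$ is unknown, it makes $O\big(m^2\lambda\log(1+\frac N{S+m\lambda})\big)$ expected tests. Each insertion makes $O(1+\min\{m,m^2\lambda/S\})$ tests in the worst case.*

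*Proof.* Apart from the items stored as they are, the space is $O(M\log\Lambda)$ by Fact A. Let $\ell$ and $G$ belong to the current epoch, so that $\ell\le2N$. There are three sources of error.

First, apply Lemma 3 with parameter $s$ to the $s$-th most recent epoch. The errors sum to at most $\sum_{s\ge1}13s\,2^{1-s}G=52G$, except with probability $\sum_{s\ge1}4e^{-s\Lambda}\le8e^{-\Lambda}$.

Second, the query ignores the retired labels of $k$. At most one is retired per epoch, so their total weight is at most $G+G/2+\dots\le2G$.

Third, the KLL sketch receives at most $6\ell$ pairs. Its input and the two query points are independent of its own random choices. The two rank estimates therefore contribute at most $12G$, except with probability $2e^{-\Lambda}$.

The total error is at most $66G\le132N/M\le\theta\varepsilon N$. The failure probability is at most $10e^{-\Lambda}\le\delta$.

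It remains to count tests. In an epoch of length $\ell$, polling costs at most $\min\{4M,\rho\}$ expected tests per item, and registration costs at most $5M/b$ amortized tests per item. Both are $O(\min\{m,m^2\lambda/\ell\})$, and rounding them up gives worst-case bounds per insertion. This proves part 1, and the last claim of part 2 follows from $\ell\ge\ell_0>S/8$.

For unknown $N$, item $i>\ell_0$ lies in an epoch with $\ell\ge i/2$. It therefore costs $O(m^2\lambda/(i+m\lambda))$. Summing over $\ell_0<i\le N$ gives the stated total. □

## 4 Lower Bounds and Mergeability

### 4.1 Test Lower Bound

The hard input has independent uniform keys. We pair the queried key with a random *twin*, and reveal every key except for the choice between these two. A sketch that makes few tests and holds few keys leaves many of these choices undetermined. Their binomial fluctuation exceeds the permitted error with probability greater than δ.

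**Lemma 5.** *There is an absolute constant $c\in(0,1)$ such that, for every integer $N\ge m$, there is a random segment $P$ of a fixed length at most $N/4$ with the following property.*

*Let $Q$ be any fixed sequence of at most $N/4$ items whose keys cannot occur in $P$. Take a categorical sketch that is correct on all streams of length $N$, and feed it $Q$ and then $P$. Suppose that it holds at most $c\min\{N,S^*\}$ keys at the end of $P$. Then by that time it has tested at least $c\min\{mN,m^2\lambda\}$ distinct pairs of items of $P$ in expectation. No earlier limit on its memory is needed.*

*Proof.* **Parameters.** Let $E=\theta\varepsilon N\ge1$ and $z_0=\lambda/(4000\varepsilon)$. Note that $z_0\ge\lambda/2\ge2$. Put
$$g=\lceil E/z_0\rceil,\qquad z=E/g,\qquad a=\lceil4z\rceil.$$
Then $1\le z\le z_0$, $\ z\ge\frac12\min\{E,z_0\}$, and $a\le5z$.

Let $r$ be the least even integer that is at least $8a+32a^2/\lambda$. We have
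$$32\le r\le42z+800z^2/\lambda,\qquad gr\le(42\varepsilon+\tfrac15)\theta N\le\theta N/4.\tag{3}$$
Set $K=\lfloor N/(4gr)\rfloor\ge2$ and $n=Kr$. Then $n\ge N/(8g)=mz/8$, and so
$$n=\Omega(\min\{N,S^*\}),\qquad nK=\frac{n^2}r=\Omega(m^2\min\{z,\lambda\})=\Omega(\min\{mN,m^2\lambda\}).\tag{4}$$

**The input.** The segment $P$ consists of $n$ *runs*. Each run chooses one of $K$ keys independently and uniformly, and contains $g$ items with that key and value $0$.

Independently of $P$, choose a uniform ordered pair $(h,h')$ of distinct keys among the $K$. After $Q$ and $P$, append $\lceil\theta N\rceil$ copies of $(h,1)$, and pad to length $N$ with a fresh key. There is room because $\theta\le1/2$. The query is $(h,0)$. We have $f_h\ge\theta N$, and the true answer is $g$ times the number of runs with key $h$.

Let $T$ be the expected number of distinct pairs of runs tested by the end of $P$. By (4), it suffices to derive a contradiction from two assumptions: the sketch holds at most $n/64$ keys at the end of $P$, and $T\le nK/5000$.

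**Few runs are matched.** Call a run *matched* if, by the end of $P$, it has been tested against another run with the same key. Let $d_i$ be the number of distinct runs tested against run $i$ by then, and put $d=K/64$.

Fix the random choices of the sketch and the keys of all runs except $i$. Imagine giving run $i$ a fresh key, and list the first $\lfloor d\rfloor$ distinct runs tested against it, or all of them if there are fewer. With probability at least $1-d/K$, the true key of run $i$ differs from the keys of all listed runs.

In that case the true execution agrees with the imagined one until run $i$ is tested against an unlisted run. So run $i$ can be matched only if $d_i>d$. Markov's inequality and $\sum_i\mathbb Ed_i=2T$ give
$$\mathbb E[\text{number of matched runs}]\le\frac{nd}K+\frac{2T}d=\frac n{64}+\frac{128T}K.\tag{5}$$

**Few twins are exposed.** Let $U$ be the set of runs with key $h$ or $h'$. Call a run of $U$ *exposed* if, by the end of $P$, it has been tested against another run of $U$, or if the sketch then holds the key of one of its items.

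Every exposed run is held, or matched, or belongs to a tested pair with one key $h$ and one key $h'$. The execution on $Q$ and $P$ is independent of $(h,h')$. So a held or matched run lies in $U$ with probability $2/K$. A tested pair with different keys lies in $U$ with probability $1/\binom K2\le4/K^2$. By (5),
$$\mathbb E[\text{number of exposed runs}]\le\frac2K\Big(\frac n{32}+\frac{128T}K\Big)+\frac{8T}{K^2}=\frac r{16}+\frac{264T}{K^2}\le\frac r8.$$
Thus more than $r/2$ runs are exposed with probability at most $1/4$.

The size of $U$ has mean $2r$ and variance at most $2r$. By Chebyshev's inequality, it lies outside $[3r/2,5r/2]$ with probability at most $8/r\le1/4$. Hence, with probability at least $1/2$,
$$|U|\le5r/2\quad\text{and at least $r$ runs of $U$ are unexposed.}\tag{6}$$

**The remaining twins are fair coins.** Condition on the random choices of the sketch, on $(h,h')$, on $U$, and on the keys of the runs outside $U$. The runs of $U$ now have independent uniform keys in $\{h,h'\}$.

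Execute the sketch, and reveal the key of a run of $U$ only when it becomes exposed. This determines every test outcome up to the end of $P$, because an unexposed run equals itself and differs from everything outside $U$. After $P$, the sketch has access only to keys that are already known. So its answer is determined by the revealed information, and so is the event (6). The unexposed keys remain independent and uniform.

Suppose that (6) holds, and reveal all but $r$ of the unexposed keys. The true rank is now a known number plus $gX$, where $X\sim\mathrm{Bin}(r,1/2)$. By (3),
$$f_h\le\lceil\theta N\rceil+5gr/2\le3\theta N.$$
So the permitted error is at most $3E=3gz<ga$. By Fact C, the sketch fails with conditional probability at least
$$\tfrac1{15}e^{-16a^2/r}\ge\tfrac1{15}e^{-\lambda/2}.$$
Its overall failure probability is at least $\sqrt\delta/30>\delta$. It is therefore incorrect on some fixed stream, which is a contradiction. □

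**Theorem 6. Test Lower Bound.** *Consider a correct categorical sketch that holds at most $S$ keys, where $m\le S\le cS^*$. Put $t=\min\{m,m^2\lambda/S\}$.*

1. *For every $N\ge S/c$, it makes $\Omega(\min\{mN,m^2\lambda\})$ expected tests on some stream of length $N$, even if it knows $N$.*
2. *If it is anytime, then for every $N\ge S/c$ it makes $\Omega\big(m^2\lambda\log(1+\frac N{S+m\lambda})\big)$ expected tests on some stream of length $N$.*
3. *On some stream of length $\lceil S/c\rceil$, it averages $\Omega(t)$ expected tests per insertion.*
4. *If it is mergeable and makes at most $\tau$ tests per merge, then $\tau=\Omega(t^2)$.*

*Proof.* Part 1 is Lemma 5 with $Q$ empty. Part 3 follows on dividing by $N=\lceil S/c\rceil$.

For part 2, let $N_j=\lfloor N/4^j\rfloor$. For every $j\ge0$ with $N_j\ge S/c$, take an independent segment $P_j$ from Lemma 5 for length $N_j$, using disjoint key sets. Feed the segments in decreasing order of $j$, and pad to length $N$.

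The items before $P_j$ number at most $\sum_{i>j}N_i/4\le N_j/4$. Since the sketch is anytime, it is correct at length $N_j$. Conditioning on the earlier segments, we may therefore apply Lemma 5 to each $P_j$. The expected total is at least
$$c\sum_j\min\{mN_j,m^2\lambda\}.$$
If $N\le m\lambda$, the term $j=0$ suffices, because $\ln(1+x)\le x$. Otherwise let $R=\max\{S/c,m\lambda\}$, so that $R\le N$. There are $\Omega(1+\log(N/R))$ indices with $N_j\ge R$, and each contributes $cm^2\lambda$. The claim follows from $S+m\lambda\ge cR$.

For part 4, take $N=\lceil S/c\rceil$ and $Q$ empty. Build a streaming sketch that buffers the first $|P|$ items, combines them by pairing summaries in rounds, and then merges in the later items one at a time. It holds at most $S$ keys at the end of $P$.

Round $i$ has at most $N/2^i$ merges. Each involves at most $2^i$ items, and so tests at most $\min\{4^i,\tau\}$ distinct pairs. The total is at most
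$$\sum_{i\ge1}\frac N{2^i}\min\{4^i,\tau\}=O(N\sqrt\tau).$$
By Lemma 5 it is $\Omega(Nt)$, so $\tau=\Omega(t^2)$. □

### 4.2 Mergeability

We do not claim that KLL-Poll is mergeable. Instead, we attain the optimal cost per merge by placing a small key table in front of any mergeable sketch.

**Theorem 7.** *Suppose that a mergeable categorical sketch $\mathcal B$ is correct for parameters $(\theta/2,\varepsilon/2,\delta/2)$ and uses $S_{\mathcal B}$ words. Let $m\le S\le S^*$ and $t=\min\{m,m^2\lambda/S\}$. Then there is a correct mergeable categorical sketch with $O(S_{\mathcal B}+S)$ words that makes $O(t)$ tests per insertion and $O(t^2)$ tests per merge, in the worst case.*

*Proof.* Let $t_0=\min\{2m,\ 11m^2\ln(4/\delta)/S\}$. Then $t_0=O(t)$, and $S\le S^*$ gives $t_0\ge2/\theta$. Maintain the table of Fact B with $\kappa=\lceil t_0\rceil$ counters. Matching two tables takes at most $\kappa^2$ tests, or $\kappa$ tests if one summary has a single item. No other tests are made before the query.

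Partition the items of each summary into classes. Each table entry owns one *live* class, and all other classes are *dead*. A single item forms a live class. A merge unites the live classes of equal keys, and a class dies when its counter is deleted.

Two distinct classes of one summary are never united later. So the partition at the root, restricted to the items of any earlier summary, is the partition of that summary. Regard the root class of an item as its *virtual key*. Virtual keys depend only on the input and the merge tree.

Run $\mathcal B$ on the virtual keys. For this, tag each table entry and each retained item with an integer naming its current class, and rename the tags at each merge. Comparing tags answers all equality tests of $\mathcal B$.

Also maintain $\lceil S\rceil$ independent uniform samples of the items, with their real keys and their tags. At a merge, each sample is taken from one of the two sides with probability proportional to the size of that side.

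Now let $f_k\ge\theta N$. By induction, a live class is at least as large as its counter. By Fact B, at most $N/t_0\le\theta N/2$ items of $k$ lie in dead classes. The live class of $k$ therefore has between $\theta N/2$ and $f_k$ items. So $\mathcal B$ estimates its contribution to $\mathrm{rank}(k,v)$ within $\varepsilon f_k/2$, except with probability $\delta/2$.

Write the contribution of the dead classes as $pN$, where $p\le1/t_0$. If $t_0=2m$, estimate it by zero. Otherwise use $\hat pN$, where $\hat p$ is the fraction of samples with key $k$, value at most $v$ and a dead tag. Since $1/(2m)\le1/t_0$, Bernstein's inequality gives
$$\mathbb P\Big(|\hat p-p|>\frac1{2m}\Big)\le2\exp\Big(-\frac{3St_0}{32m^2}\Big)\le\frac\delta2.$$
In both cases this part contributes error at most $N/(2m)\le\varepsilon f_k/2$, except with probability $\delta/2$. □

KLL-Polymer is a mergeable categorical sketch with $O(m\log^2\lambda)$ space [1, Theorem 6 and Section 4.4]. Taking it as $\mathcal B$ and rescaling $S$ by a constant gives the last row of Table 1.

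### 4.3 Analysis and Discussion

**Sampling.** By the Chernoff bound, $\lceil3\theta^{-1}\varepsilon^{-2}\ln(2/\delta)\rceil$ uniform samples form a correct sketch, and maintaining them needs no tests. Storing the whole stream also needs none. So the conditions $S\le cS^*$ and $S\le cN$ in Theorem 6 are necessary up to constants.

**SQUAD.** This sketch looks up each item in a table of $O(\theta^{-1}\varepsilon^{-1/2})$ keys. At its space $S=\Theta(\theta^{-1}\varepsilon^{-1.5}\lambda)$, Theorem 6 requires $\Omega(\theta^{-1}\varepsilon^{-1/2})$ tests per insertion for small ε. Scanning that table is therefore optimal for this space. Any asymptotic saving in space over SQUAD, such as that of KLL-Polymer, must be paid for with more tests per insertion at some stream length.

**KLL-Polymer.** Let $l=\Omega(m)$ be its top capacity and let $\gamma\in(1/2,1)$ be its fixed capacity ratio. Suppose that the stream is long enough for its sampler to be active. The lowest level of capacity above two lies $j=\log_{1/\gamma}l-O(1)$ levels below the top. It has constant capacity and receives $\Omega(l2^j)$ previously untested items, and each of its group-by steps needs a test. The total is
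$$\Omega\big(m^{1+1/\log_2(1/\gamma)}\big).$$
The exponent exceeds 2 for every fixed γ, although it tends to 2 as $\gamma\to1/2$. For the value $\gamma=2/3$ used in the experiments of [1], the total is $\Omega(m^{2.7})$. For constant δ and known $N$, KLL-Poll makes $O(m^2)$ expected tests with the same order of space.

## 5 Conclusion

When keys support only equality tests, a per-key quantile sketch that is substantially smaller than both the stream and a random sample needs $\Omega(\min\{mN,m^2\lambda\})$ expected tests. For known $N$, KLL-Poll attains this bound in $O(m\log\lambda)$ space. In the ranges of Table 1, the bounds for unknown stream lengths, single insertions and merges are tight as well. It remains open whether a mergeable sketch of the size of KLL-Polymer can also attain the optimal total over every merge tree.
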